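# A SHORT PROOF OF SEMILOCAL CONVERGENCE OF NEWTON'S METHOD FOR REGULARLY SMOOTH OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Argyros's semilocal convergence theorem for Newton's method in Banach spaces. The theorem concerns regularly smooth and center regularly smooth operators whose majorizing sequence is bounded. After correction of misprints, our majorizing sequence, error bounds and uniqueness radius are the original ones, and one hypothesis of the uniqueness part is removed.

Uniqueness is obtained in the open ball. The printed assertion for the closed ball is false in general. We prove it when the scalar majorant has a double zero.

**MSC 2000.** 65J15, 47H17, 49M15.

**Keywords.** Newton's method, Banach space, regular smoothness, majorizing sequence, semilocal convergence, uniqueness ball.

## 1. INTRODUCTION

Let $X,Y$ be nonzero Banach spaces, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be Fréchet-differentiable. We consider the solution of

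$$F(x)=0 \tag{1}$$

by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0),\quad x_0\in D. \tag{2}$$

Kantorovich's theorem [3] treats a Lipschitz continuous derivative. Galperin and Waksman [2] introduced a refinement of the modulus of continuity, called regular smoothness, under which $F'$ varies more slowly where its norm is large. Argyros [1, Theorem 2] added a second modulus, centered at $x_0$, to bound the inverses $F'(x_n)^{-1}$. This is the theorem proved here.

The proof in [1] compares three auxiliary sequences by induction. It also relies on four ingredients that are not proved there:

- a Lipschitz property of a transform of $\|F'\|$ [2, Lemma 2.1];
- a remainder bound using data at both ends of a Newton step [2, Lemma 2.2];
- the monotonicity of that bound in its three arguments;
- the uniqueness argument of [2].

Zabreiko and Tanyhina [6] approached regular smoothness by Kantorovich's majorant method. The version in [4], which also allows a nondifferentiable term, uses four lemmas, including the Lipschitz property above, and obtains existence and uniqueness from a second iteration. In the notation below, it covers the case $w_0=w$, $t^*<k$, and gives uniqueness within distance $t^*$ of $x_0$. (Our account of [2] follows [1] and [4].)

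Our proof rests on two observations. First, at the arguments where the theorem evaluates it, the two-endpoint remainder bound reduces to a bound involving only the step length and the distance from $x_0$. That bound follows directly from the definition, so no auxiliary sequence has to be compared and no monotonicity lemma is needed. Second, the uniqueness radius follows from two integrations along the segments joining a second solution to $x_0$ and to the first solution. This also removes the restriction $t^*\le k_0$ of [1]. Earlier uses of the individual tools are credited in Remark 4.

## 2. SEMILOCAL CONVERGENCE OF NEWTON'S METHOD

We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls, and $s^+=\max\{s,0\}$. Let $N$ be the set of continuous, non-decreasing, concave functions $w:[0,\infty)\to[0,\infty)$ with $w(0)=0$. For $w\in N$ and $u\ge0$ put

$$w^{-1}(u)=\min\{s\ge0:\ w(s)\ge u\},\qquad \min\emptyset=\infty.$$

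Then $w(w^{-1}(u))=u$ whenever $w^{-1}(u)$ is finite. By concavity,

$$w(p+r)-w(p)\le w(q+r)-w(q)\le w(r)\qquad(p\ge q\ge0,\ r\ge0). \tag{3}$$

Fix $x_0\in D$ such that $F'(x_0)$ has a bounded inverse. The operator $F_0=F'(x_0)^{-1}F$ has the same zeros and Newton iterates as $F$, and $F_0'(x_0)=I$. Fix numbers $a\ge\|F_0(x_0)\|$ and $0\le\underline h\le\inf_{x\in D}\|F_0'(x)\|$, and put

$$H(x,y)=\min\{\|F_0'(x)\|,\|F_0'(y)\|\}-\underline h.$$

**Definition 1** ([1], [2]). Let $w,w_0\in N$. The operator $F_0$ is *$w$-regularly smooth* on $D$ if

$$w^{-1}\big(H(x,y)+\|F_0'(y)-F_0'(x)\|\big)-w^{-1}\big(H(x,y)\big)\le\|y-x\| \tag{4}$$

for all $x,y\in D$, both terms on the left being finite. It is *center-$w_0$-regularly smooth* on $D$ if the same holds with $w_0$ in place of $w$, for $x=x_0$ and all $y\in D$.

Put $k=w^{-1}(1-\underline h)$ and $\rho=w^{-1}(1)\ge k$. Taking $x=y=x_0$ in (4) shows that $k$ is finite. Define

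$$\begin{aligned}
\omega(t,r)&=w((k-t)^++r)-w((k-t)^+),\\
\omega_0(t)&=w_0((k-t)^++t)-w_0((k-t)^+),\\
E(s,r)&=\int_0^r\omega(s+\theta,\theta)\,d\theta.
\end{aligned} \tag{5}$$

The majorizing sequence starts from $t_0=0$, $\delta_0=a$, and is given by

$$t_{n+1}=t_n+\delta_n,\qquad \gamma_n=1-\omega_0(t_n),\qquad \delta_{n+1}=\frac{E(t_n,\delta_n)}{\gamma_{n+1}}. \tag{6}$$

Finally, let

$$g_{\underline h}(t)=a-t+E(0,t). \tag{7}$$

If $g_{\underline h}$ has exactly one zero in $[\rho,\infty)$, we call it $R$. This is the number denoted by $g_{\underline h,2}^{-1}(0)$ in [1]. Remark 3 matches the remaining notation with that of [1].

**Theorem 2.** *Let $F_0$ be $w$-regularly smooth and center-$w_0$-regularly smooth on $D$, with $w_0\le w$. Suppose that*

$$\gamma_n>0\ \ (n\ge0),\qquad t^*:=\lim_{n\to\infty}t_n<\infty,\qquad \overline U(x_0,t^*)\subseteq D. \tag{8}$$

(a) *The iterates (2) are well defined, lie in $\overline U(x_0,t^*)$, and converge to a solution $x^*$ of (1) in that ball. They lie in $U(x_0,t^*)$ if $a>0$ and $w\not\equiv0$. For all $n\ge0$,*

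$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad \|x_n-x^*\|\le t^*-t_n, \tag{9}$$

$$\|F_0'(x_n)^{-1}\|\le\gamma_n^{-1},\qquad \|F_0(x_{n+1})\|\le E(t_n,\delta_n). \tag{10}$$

(b) *If $y\in D$ is a solution other than $x^*$, then $r=\|y-x_0\|$ satisfies*

$$g_{\underline h}(r)\ge0\qquad\text{and}\qquad r\ge2w_0^{-1}(1)-t^*. \tag{11}$$

*In particular, if $t_n\le\rho$ for all $n$ and $R$ exists, then $x^*$ is the only solution in $D\cap U(x_0,R)$.*

**Proof.** *Step 1: the derivative on a ball.* We claim that for $x,y\in D\cap\overline U(x_0,t)$ with $\|y-x\|\le r$,

$$\|F_0'(y)-F_0'(x)\|\le\omega(t,r),\qquad \|F_0'(y)-I\|\le\omega_0(t). \tag{12}$$

The triangle inequality gives $H(x_0,y)+\|F_0'(y)-I\|\ge1-\underline h$. Hence (4) for the pair $x_0,y$ yields

$$w^{-1}(H(x_0,y))\ge(k-t)^+,$$

and the same holds for $x$. Since $H(x,y)\ge\min\{H(x_0,x),H(x_0,y)\}$ and $w_0^{-1}\ge w^{-1}$, the numbers $p=w^{-1}(H(x,y))$ and $p_0=w_0^{-1}(H(x_0,y))$ are both at least $(k-t)^+$. By Definition 1, the two norms in (12) are at most $w(p+r)-w(p)$ and $w_0(p_0+t)-w_0(p_0)$, respectively. Now (3) gives (12).

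In particular $F_0'$ is continuous, because $\omega(t,r)\le w(r)$. Let $x,y\in D$ satisfy $\|x-x_0\|\le s$ and $\|y-x\|\le r$, where $r>0$. For $0\le\theta\le r$, the point $z_\theta=x+\frac\theta r(y-x)$ is within $\theta$ of $x$, and both points lie in $D\cap\overline U(x_0,s+\theta)$. Therefore

$$\|F_0(y)-F_0(x)-F_0'(x)(y-x)\|\le\int_0^r\|F_0'(z_\theta)-F_0'(x)\|\,d\theta\le E(s,r). \tag{13}$$

The resulting bound is trivial for $r=0$.

*Step 2: convergence.* We show by induction that $x_n$ is defined and

$$\|x_n-x_0\|\le t_n,\qquad \|F_0(x_n)\|\le\gamma_n\delta_n. \tag{14}$$

This holds for $n=0$, since $\gamma_0=1$. Assume it for $n$. By (12), $\|F_0'(x_n)-I\|\le1-\gamma_n<1$, so the Neumann series shows that $F_0'(x_n)$ has an inverse of norm at most $\gamma_n^{-1}$. Thus $\|x_{n+1}-x_n\|\le\delta_n$ and $x_{n+1}\in\overline U(x_0,t_{n+1})\subseteq D$. By (2) and (13),

$$\|F_0(x_{n+1})\|\le E(t_n,\delta_n)=\gamma_{n+1}\delta_{n+1}.$$

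This closes the induction and proves (10). Since $\sum\delta_n=t^*<\infty$, the iterates converge to some $x^*$, and (9) holds. Also $\|F_0(x_n)\|\le\delta_n\to0$, so $F_0(x^*)=0$.

Suppose that $a>0$ and $w\not\equiv0$. For $t>0$, the point $(k-t)^+$ is either $0$ or less than $k$, so it does not maximize $w$. Concavity then gives $\omega(t,r)>0$ for $r>0$. Hence all $\delta_n$ are positive, and $\|x_n-x_0\|\le t_n<t^*$.

*Step 3: uniqueness.* Let $y\ne x^*$ be a solution and put $r=\|y-x_0\|$. Taking $x=x_0$, $s=0$ in (13) gives $r\le a+E(0,r)$, that is, $g_{\underline h}(r)\ge0$. Next,

$$y-x^*=\int_0^1\big[I-F_0'(x^*+\theta(y-x^*))\big](y-x^*)\,d\theta.$$

Take norms and divide by $\|y-x^*\|$. By (12), the bound $\omega_0\le w_0$ and concavity,

$$1\le\int_0^1w_0\big((1-\theta)t^*+\theta r\big)\,d\theta\le w_0\Big(\frac{t^*+r}{2}\Big).$$

This proves (11).

Finally, let $t^*\le\rho$ and let $R$ exist. Since $w_0^{-1}(1)\ge\rho$, (11) gives $r\ge\rho$. For $t\ge\rho\ge k$ we have $g_{\underline h}'(t)=w(t)-1\ge0$, so $g_{\underline h}<0$ on $[\rho,R)$. As $g_{\underline h}(r)\ge0$, it follows that $r\ge R$. □

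**Remark 3.** We check that Theorem 2 gives [1, Theorem 2], and record the corrections that the printed text needs.

(a) *The center condition.* In [1, (7)] the subtracted term is printed with $w^{-1}$ instead of $w_0^{-1}$. Since $w^{-1}\le w_0^{-1}$, the printed condition implies ours, so both readings are covered. The inequality $w_0\le w$ is [1, (8)].

(b) *The sequences.* The bounds of [1] are expressed through $\alpha_0=k$, $\alpha_{n+1}=(\alpha_n-\delta_n)^+$ and

$$g(p,q,r)=\int_0^r\big[w(m(p,q,\theta)+\theta)-w(m(p,q,\theta))\big]\,d\theta.$$

The printed formulas defining $m$ lack a minimum sign and contain stray letters. We read them as

$$Z(p,q)=\min\{q,p-q\},\qquad m(p,q,\theta)=\min\{p,(p-Z(p-q,\theta))^+\}.$$

Equivalently, $m(p,q,\theta)=\min\{p,\max\{0,p-\theta,q+\theta\}\}$.

If $q=(p-r)^+-r$ and $0\le\theta\le r$, then $q+\theta\le(p-r)^+\le(p-\theta)^+$, so $m(p,q,\theta)=(p-\theta)^+$. Since $\alpha_n=(k-t_n)^+$, we obtain

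$$g(\alpha_n,\alpha_{n+1}-\delta_n,\delta_n)=E(t_n,\delta_n),\qquad g(k,(k-t)^+-t,t)=E(0,t).$$

Thus (6) and (7) are the sequence and function of [1], and (9)–(10) are [1, (19)–(22)]. On $[0,k]$, the function (7) also agrees with the majorant $\Phi_h$ of [4].

We have taken the second argument of $g$ from [1, (22), (30), (31)]. In [1, (13)] the index of $\alpha$ in that argument is one lower. Example 6 shows that this must be a misprint.

(c) *The hypotheses.* Positivity of $\gamma_n$ is the standing condition [1, (15)] under which the sequence is defined. The hypothesis $t_n\le\rho$ of [1, (17)] gives $t^*\le\rho$. If $\rho=\infty$, finiteness of $t^*$ is tacitly assumed there. The inclusion in (8) is [1, (18)]. The further hypothesis $t^*\le k_0:=w_0^{-1}(1-\underline h)$, imposed in [1] for uniqueness, is not needed.

(d) *The balls.* In [1] the iterates are placed in $U(x_0,t^*)$ without exception. That ball is empty if $a=0$, and it omits $x_1$ if $w\equiv0$ and $a=\|F_0(x_0)\|$. This explains the proviso in Theorem 2(a). Uniqueness is asserted in [1] for $\overline U(x_0,R)$, which Example 8 disproves.

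**Remark 4.** The majorization in Step 2 and the first inequality in (11) belong to Kantorovich's method [3]. The lower bound $(k-t)^+$ in Step 1 is the consequence of [2, Lemma 2.1] used in [1] and [4]; here it is read off from the definition.

Bounds on the variation of $F'$ that depend on the radius of the ball were used by Zabrejko and Nguen [7]. An inequality of essentially the same form as the first one in (12) has been proposed as a substitute for regular smoothness; see [5, (3)]. We understand that proposal to be due to Zabreiko and Tanyhina.

Averaging $F'$ between two solutions is standard, and appears in the proof of [1, Theorem 5]. For linear $w_0$, the second bound in (11) is familiar from Argyros's center-Lipschitz theorems. Our contribution is to show that these elementary estimates give the whole theorem, with two moduli and with no relation between $t^*$ and $k$.

In the case of a double zero, the assertion for the closed ball is true. We include the classical argument of [3] (compare [4, Lemma 3]).

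**Proposition 5.** *Under the hypotheses of Theorem 2, suppose that $t^*\le\rho$ and that $R$ exists and equals $\rho$. Then $x^*$ is the only solution in $D\cap\overline U(x_0,R)$.*

**Proof.** If $t^*<\rho$, apply (11). Otherwise $\overline U(x_0,\rho)\subseteq D$. Put $T(x)=x-F_0(x)$ and $\varphi(s)=a+E(0,s)$, so that $\varphi(\rho)=\rho$. By (12), $\|T'\|\le\omega(s,s)=\varphi'(s)$ on $\overline U(x_0,s)$ for $s\le\rho$.

Let $y\in\overline U(x_0,\rho)$ be a solution. If $\|u-x_0\|\le s$ and $\|y-u\|\le\rho-s$, integration along $[x_0,u]$ and $[u,y]$ gives

$$\|T(u)-x_0\|\le\varphi(s),\qquad \|y-T(u)\|\le\rho-\varphi(s).$$

Iterating from $u=x_0$, $s=0$, we get $\|y-T^n(x_0)\|\le\rho-\varphi^n(0)$. On $[0,\rho)$ we have $0\le\varphi'\le w<1$, so $s<\varphi(s)\le\rho$ there, and $\varphi^n(0)\to\rho$. Hence every such $y$ equals $\lim T^n(x_0)$. □

Three examples follow. In the first two, $w(s)=w_0(s)=\sqrt s$ and $a=\frac19$, so $\rho=1$. By (3), $\gamma_n\ge1-\sqrt{t_n}$ and $\gamma_{n+1}\delta_{n+1}\le\frac23\delta_n^{3/2}$. Induction gives $\gamma_n>\frac12$, $\delta_n\le\frac19(\frac49)^n$ and $t^*\le\frac15$. The same bounds hold with the index printed in [1, (13)].

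**Example 6.** Let $X=Y=\mathbb R$, $D=(-\infty,1)$, $x_0=0$, $\underline h=0$ and

$$F(x)=-\tfrac19+\int_0^x\sqrt{1-s}\,ds.$$

Then $k=1$, and (4) holds with equality. By induction, $x_n=t_n$, $F'(x_n)=\gamma_n$ and $F(x_{n+1})=-E(t_n,\delta_n)$. So all four estimates in (9)–(10) are equalities.

With the index printed in [1, (13)], $\delta_1$ would be computed from $m(1,1-a,\theta)=\max\{1-\theta,1-a+\theta\}$, which exceeds $1-\theta$ for $\theta>a/2$. Strict concavity of $w$ would then give $\delta_1<|x_2-x_1|$, contrary to [1, (19)].

**Example 7.** Let $X=Y=\mathbb R^2$ with the maximum norm, $D=(-4,4)\times\mathbb R$, $x_0=(0,0)$ and

$$F(u,v)=\big(u-\tfrac23u\sqrt{|u|}-\tfrac19,\ v\big).$$

The derivative $\operatorname{diag}(1-\sqrt{|u|},1)$ has norm $1$ throughout $D$. With $\underline h=1$ we have $H=0$, and (4) follows from $(\sqrt{|u|}-\sqrt{|u'|})^2\le|u-u'|$.

Here $k=k_0=0<t^*$, so for these data the uniqueness hypothesis of [1] fails. Theorem 2 still gives uniqueness in $U(x_0,R)$, where $R\in(1,\frac94)$ is the larger zero of $g_{\underline h}(t)=\frac19-t+\frac23t^{3/2}$. This radius is exact, since $F(R,0)=0$.

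**Example 8.** Let $X=Y=D=\mathbb R$, $x_0=0$ and

$$F(x)=x-\tfrac12x^2-\tfrac38.$$

Take $w(s)=w_0(s)=s$, $\underline h=0$ and $a=\frac38$. Then $k=k_0=\rho=1$, $g_{\underline h}=-F$, $t_n=x_n$, $t^*=\frac12$ and $R=\frac32$. All hypotheses of [1, Theorem 2] hold, but $\overline U(0,R)$ contains the two solutions $\frac12$ and $\frac32$. Since $w$ is linear, $g(p,q,r)=r^2/2$ whatever $m$ is, so this example does not depend on how the misprints are read.
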